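\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Nb}{\mathcal N}
\newcommand{\Id}{\mathbf I}

\begin{document}

\title{Near-Linear Broadcast Counts for a Hybrid Event Trigger in Homogeneous Linear Multi-Agent Systems with Undirected Switching Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper counts the broadcasts generated by the event-triggered consensus protocol of Cheng, Wang, and Li, whose threshold is the sum of a state-dependent term and an offset $\mu e^{-\nu t}$. The known inter-event bound permits exponentially many broadcasts in $[0,T]$. For identical linear agents on undirected switching graphs with a dwell time, we show that the number is $O(T\ln^{M-1}T)$ for every $\nu>0$, where $M\ge2$ bounds the size of the instantaneous connected components. On a fixed horizon it is $O((\ln\ln(1/\mu))^{M-1})$. For stabilizable, neutrally stable agents with the gain of that protocol, a broadcast rate independent of the offset is guaranteed on all such networks if and only if the neutral modes are fully actuated. The exponent $M-1$ is optimal for $M=2$ and $M=3$. Harmonic oscillators interacting in pairs use $\Theta(T\ln T)$ broadcasts under explicit conditions on the parameters and the initial state, and three third-order agents with a suitable jointly connected switching signal use $\Theta(T\ln^2T)$. The optimal exponent for $M\ge4$ is not determined.
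\end{abstract}

\section{Introduction}
Event-triggered coordination is meant to save communication \cite{survey}. Its analysis, however, usually ends with convergence and the exclusion of Zeno behavior, which says only that each bounded time interval contains finitely many messages. Whether communication is saved depends on how many there are.

Several kinds of thresholds have been used for consensus. The time-dependent thresholds of \cite{seyboth,yang} give a uniform inter-event time when they decay more slowly than the closed loop, a condition that involves the Laplacian spectrum. The state-dependent threshold of \cite{nowzari} needs no global information, and is combined there with a rebroadcast rule to exclude Zeno behavior for single integrators. When a relative threshold depends only on an output, events can accumulate at the zeros of that output, and an additive offset is the usual remedy \cite{donkers,borgers,rodrigues}. Cheng and Li \cite{chengli} used a hybrid threshold, a state-dependent term plus $\mu e^{-\nu t}$, for linear networks. Cheng, Wang, and Li \cite{cwl} used one to reach consensus of neutrally stable agents under jointly connected topologies. Their protocol is fully distributed because any $\nu>0$ is allowed.

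The communication cost of this freedom appears not to have been studied. The inter-event bounds in \cite{chengli,cwl} use the offset alone and shrink like $\sqrt\mu e^{-\nu t/2}$. They permit $O(e^{\nu T/2})$ broadcasts in $[0,T]$, and $O(\mu^{-1/2})$ on a fixed horizon. Both papers remark that the state-dependent term reduces communication \cite[Remark 6]{chengli}, \cite[Remark 3]{cwl}, but neither proves a bound that uses it. Finer descriptions of inter-event times are available for a single planar loop with a scale-invariant rule \cite{postoyan,rajan}. Uniform inter-event times can also be enforced by changing to a dynamic trigger \cite{berneburg,liu}. These results do not cover a static hybrid trigger in a network, where one agent's broadcast can abruptly lower the thresholds of its neighbors.

In this paper, we ask how many broadcasts the unmodified state consensus protocol of \cite{cwl} generates. The contributions are as follows. First, for arbitrary system and gain matrices, any $\nu>0$, and undirected graphs with a dwell time, the count is $O(T\ln^{M-1}T)$, where $M\ge2$ bounds the size of the instantaneous components. The exponent can be replaced by $1$ for complete components and by $2$ for stars. Second, under the assumptions of \cite{cwl}, the broadcast rate is bounded independently of the offset on all networks exactly when the neutral modes are fully actuated. Third, the logarithms do occur. For a class of oscillator networks the count is $\Theta(T\ln T)$, and it becomes exponential if the state-dependent term is removed. For one network of three agents it is $\Theta(T\ln^2T)$. Thus the protocol costs at most a polylogarithmic factor more than periodic communication, but this factor can be unbounded.

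Section \ref{s_up} proves the upper bounds and Section \ref{s_low} the lower bounds. Section \ref{s_ex} gives two examples, and Section \ref{s_con} concludes the paper.

\section{Upper Bounds on the Number of Broadcasts}\label{s_up}

\subsection{Problem Formulation}
Consider the agents
\begin{equation}\label{sys}
\dot x_i=Ax_i+Bu_i,\quad i\in\mathcal V=\{1,\dots,N\},
\end{equation}
with $x_i\in\mathbf R^n$ and $u_i\in\mathbf R^p$. They communicate over an undirected graph $\mathcal G(t)$ with adjacency entries $a_{ij}(t)\in\{0,1\}$ and degrees $d_i(t)$. The graph is right-continuous and piecewise constant, with dwell time $\tau>0$. The consensus error $\xi$ stacks the vectors $x_i-\frac1N\sum_jx_j$.

If agent $i$ last broadcast at $t_k^i$, put $\tilde x_i(t)=e^{A(t-t_k^i)}x_i(t_k^i)$ and $e_i=\tilde x_i-x_i$. Write
\[
y_{ij}=G(\tilde x_i-\tilde x_j),\qquad \eta(t)=\sqrt\mu\,e^{-\nu t/2}.
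\]
The protocol of \cite{cwl} is
\begin{align}
u_i&=c\sum_{j}a_{ij}y_{ij},\label{pro}\\
f_i&=4d_i\|G\|^2\|e_i\|^2-\delta\sum_ja_{ij}\|y_{ij}\|^2-\eta^2,\label{eve}
\end{align}
where $c,\mu,\nu>0$ and, unless stated otherwise, $0<\delta<1$. Agent $i$ broadcasts at $t=0$, when its neighbor set changes, and when $f_i\ge0$.

All agents that meet one of these conditions broadcast together. The functions $f_i$ are then evaluated again at the same instant, and this is repeated until all are negative. A broadcast sets $e_i=0$, so each agent broadcasts at most once per instant. Signals are taken right-continuous. Multiplying $x(0)$ and $\eta$ by the same positive number leaves the broadcast instants unchanged.

Let $\Nb(I)$ be the total number of broadcasts in an interval $I$, and let $\Nb(T)=\Nb([0,T])$. The objective is to determine the growth of $\Nb(T)$. The relevant quantity will be
\[
\Lambda(t)=\ln\ln\big(e^e+\|\xi(t)\|/\eta(t)\big)\ge1 .
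\]
The letter $C$ denotes positive constants that depend only on $A,B,G,c,\delta,\nu,N,\tau$. In particular, they do not depend on $\mu$, the initial state, or the switching signal. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

\subsection{Decomposition of the Time Axis}
For $S\subseteq\mathcal V$, let $\mathcal E_S$ be the set of current edges with at least one endpoint in $S$, oriented arbitrarily. Put $\hat x_i=x_i$ for $i\in S$ and $\hat x_i=\tilde x_i$ otherwise. Let $y_S$ and $z_S$ stack $y_{ij}$ and $\hat x_i-\hat x_j$ over $\mathcal E_S$, and define
\[
w_S=(\Id\otimes G)z_S,\qquad W_S=(\|w_S\|^2+\eta^2)^{1/2}.
\]

\begin{lemma}\label{l_cmp}
For $0\le\delta<1$ and every $S$,
\[
W_S\asymp\|y_S\|+\eta\lesssim\|\xi\|+\eta .
\]
\end{lemma}
\begin{IEEEproof}
Since $f_i\le0$ for all $i$,
\[
\|y_S-w_S\|^2\le2\sum_{i\in S}d_i\|G\|^2\|e_i\|^2\le\delta\|y_S\|^2+\tfrac N2\eta^2 .
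\]
As $\delta<1$, this gives the first relation. The second follows from the case $S=\mathcal V$, because $\|y_S\|\le\|y_{\mathcal V}\|$ and $\|w_{\mathcal V}\|\lesssim\|\xi\|$.
\end{IEEEproof}

Hence $\|u_i\|\lesssim\|\xi\|+\eta$, and for $t'\ge t$,
\begin{equation}\label{growth}
\|\xi(t')\|+\eta(t')\le e^{C(t'-t)}\big(\|\xi(t)\|+\eta(t)\big).
\end{equation}
The inputs are therefore bounded on bounded intervals. Since $f_i\ge0$ requires $\|e_i\|\gtrsim\eta$, broadcasts do not accumulate, and the solution exists for all time.

The next lemma concerns perturbed chains of integrators. Its constants depend only on $m$ and $\beta$.

\begin{lemma}\label{l_mon}
Given an integer $m\ge0$ and $\beta>0$, there is $h\in(0,1)$ with the following property. Let $q_0,\dots,q_m$ be Lipschitz vector functions on a compact interval $I$ with $|I|\le h$, and put $q_{m+1}=0$. Suppose that $q_0$ never vanishes and that
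\[
\|\dot q_j-q_{j+1}\|\le\beta\|q_0\|\quad\text{a.e.},\quad j=0,\dots,m .
\]
Then $I$ is a union of at most $C$ intervals, on each of which
\begin{equation}\label{mon}
\|q_0(t)\|\asymp b\,|t-t_*|^k
\end{equation}
for some $b>0$, $t_*\in I$, and $k\in\{0,\dots,m\}$.
\end{lemma}
\begin{IEEEproof}
Say that a compact interval $J\subseteq I$ has \emph{type $k$} if $\|q_k-\bar q\|\le\|\bar q\|/2$ on $J$ for some constant vector $\bar q\ne0$. An interval of type $0$ satisfies \eqref{mon} with $k=0$.

We use the following observation. Let $Z=\max_{j\le l}\|q_j\|$, and suppose that $\sup_J\|q_{l+1}\|\le2Z(t_*)$ for some $t_*\in J$. By Gronwall's inequality, each $q_j$ with $j\le l$ varies on $J$ by at most $ChZ(t_*)$. So, for small $h$, $J$ has a type not exceeding $l$. Taking $l=m$ shows that $I$ has a type.

It now suffices to split an interval $J$ of type $k\ge1$ into boundedly many intervals that satisfy \eqref{mon} or have lower type. Put $b=\|\bar q\|$ and
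\[
\rho(t)=\max_{j<k}\big(\|q_j(t)\|/b\big)^{1/(k-j)}>0 .
\]
Let $\rho$ attain its minimum $\rho_*$ on $J$ at $t_*$. If $\rho_*\ge1$, the observation applies with $l=k-1$. Assume therefore that $\rho_*<1$.

Let $r=|t-t_*|$, and let $\omega(t)$ be the maximum of $\|q_0\|$ between $t_*$ and $t$. For $j<k$, repeated integration gives
\begin{equation}\label{taylor}
\begin{aligned}
q_j(t)={}&\sum_{l=j}^{k-1}\frac{(t-t_*)^{l-j}}{(l-j)!}q_l(t_*)\\
&+\int_{t_*}^t\frac{(t-s)^{k-1-j}}{(k-1-j)!}q_k(s)\,ds+O(r\omega(t)).
\end{aligned}
\end{equation}
For $j=0$ and small $h$, the last term can be absorbed, which gives $\omega\lesssim b(\rho_*+r)^k$. Since $\rho_*+r\le2$, substituting this back yields
\begin{equation}\label{qj}
\|q_j(t)\|\lesssim b(\rho_*+r)^{k-j},\quad j\le k .
\end{equation}

Let $K\ge1$, and consider \eqref{taylor} with $j=0$ where $r\ge K\rho_*$. The sum is $O(br^k/K)$, the remainder is $O(hbr^k)$, and the norm of the integral lies between $br^k/(2k!)$ and $3br^k/(2k!)$. For $K$ large and $h$ small, \eqref{mon} holds on this set, which consists of at most two intervals.

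Fix such a $K$. Where $r\le K\rho_*$, \eqref{qj} gives $\|\dot q_j\|\le C_1b\rho_*^{k-j-1}$ for $j<k$, with a constant $C_1$. By the minimality of $\rho_*$, at each point some $j<k$ satisfies $\|q_j\|\ge b\rho_*^{k-j}$. Hence every subinterval of length at most $\rho_*/(2C_1)$ has a type less than $k$. Boundedly many of them cover this set.
\end{IEEEproof}

An agent is \emph{silent} on an interval if it does not broadcast there. A set $S$ is \emph{shielded} on an open interval if the graph is constant there and every agent outside $S$ with a neighbor in $S$ is silent. A connected component is shielded between switches. Removing a silent agent from a shielded set leaves a shielded set.

\begin{lemma}\label{l_flat}
Let $0<\epsilon<1$, and let $S$ be shielded on $I\subseteq(t_0,t_0+1)$. Then $I$ can be divided into at most $C\Lambda(t_0)/\epsilon$ intervals $J$ such that
\begin{equation}\label{flat}
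|J|\sup_JW_S\le\epsilon\inf_JW_S .
\end{equation}
If $\ker G$ is $A$-invariant, $C/\epsilon$ intervals suffice.
\end{lemma}
\begin{IEEEproof}
Choose $L$ and $m$ such that $A_0=A+LG$ satisfies $GA_0^{m+1}=0$. This is possible with $m=n-1$, by placing all eigenvalues of the observable part of $(G,A)$ at zero. If $\ker G$ is $A$-invariant, take $m=0$ and $L=-AG^+$, where $G^+$ is the pseudoinverse.

Because $S$ is shielded, $z_S$ has no jumps in $I$. By Lemma \ref{l_cmp},
\[
\dot z_S=(\Id\otimes A)z_S+O(\|y_S\|)=(\Id\otimes A_0)z_S+O(W_S).
\]
Thus Lemma \ref{l_mon} applies on subintervals of length at most $h$, with $q_0=(w_S,\eta)$ and $q_j=((\Id\otimes GA_0^j)z_S,0)$ for $j\ge1$, extended continuously to the endpoints. We obtain boundedly many intervals on which $W_S\asymp br^k$, where $r=|t-t_*|$ and $k\le m$.

It is enough to achieve $|J|\sup_JW_S\lesssim\inf_JW_S$, since each such $J$ can be cut into $C/\epsilon$ equal parts. If $k=0$, this already holds. If $k\ge1$, then $r$ ranges over some $[r_-,r_+]\subset(0,1]$. Lemma \ref{l_cmp} and \eqref{growth} give
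\[
r_+/r_-\lesssim\sup_IW_S/\inf_IW_S\lesssim1+\|\xi(t_0)\|/\eta(t_0).
\]
Cut at $r_l=r_+2^{-(1+1/k)^l}$, $l=0,1,\dots$. At most $C\Lambda(t_0)$ of these points exceed $r_-$. On $[r_0,r_+]$ the function $W_S$ varies by a bounded factor. On $[r_{l+1},r_l]$,
\[
|J|\sup_JW_S/\inf_JW_S\lesssim r_l(r_l/r_{l+1})^k=r_+\le1 ,
\]
as required.
\end{IEEEproof}

\begin{lemma}\label{l_sil}
There is a constant $\epsilon\in(0,1)$ with the following property. Let $S$ be shielded on $J$, where $\mathcal E_S\neq\emptyset$, $|J|\le1$, and \eqref{flat} holds. After at most $C$ points are deleted from $J$, each remaining interval has an edge of $\mathcal E_S$ whose two endpoints are silent. If $S$ is a connected component, every agent adjacent to all other agents of $S$ is also silent on these intervals.
\end{lemma}
\begin{IEEEproof}
Put $W=\inf_JW_S$. By Lemma \ref{l_cmp} and \eqref{flat}, $\int_J\|u_i\|\,dt\lesssim\epsilon W$ for $i\in S$. Delete the first broadcast instant in $J$ of each agent of $S$, and let $(a,a')$ be a remaining interval.

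An agent $i\in S$ that broadcasts in $(a,a')$ has already broadcast in $J$ at or before $a$. Therefore
\begin{equation}\label{fresh}
\|e_i\|\lesssim\epsilon W\quad\text{on }[a,a'),
\end{equation}
including left limits, and
\[
\begin{aligned}
\tilde x_i(t)&-e^{A(t-a)}\tilde x_i(a)=e_i(t)-e^{A(t-a)}e_i(a)\\
&+\int_a^te^{A(t-s)}Bu_i(s)\,ds=O(\epsilon W).
\end{aligned}
\]
For all other endpoints of edges in $\mathcal E_S$, the left side is zero. With $p_{ij}(t)=Ge^{A(t-a)}(\tilde x_i(a)-\tilde x_j(a))$, it follows that
\begin{equation}\label{yp}
y_{ij}=p_{ij}+O(\epsilon W),\quad(i,j)\in\mathcal E_S .
\end{equation}
This holds whether each estimate is taken before or after a broadcast, and hence at every evaluation of \eqref{eve} in $(a,a')$.

The differences $\|p_{ij}\|^2-\|p_{i'j'}\|^2$ solve one scalar linear differential equation, whose characteristic polynomial is that of $A\otimes\Id+\Id\otimes A$. A nonzero solution has at most $C$ zeros in a unit interval. Indeed, the largest of its derivatives of order $0,\dots,n^2-1$ at a given time stays nonzero for a further time $1/C$, and Rolle's theorem applies. Delete the zeros of the nonzero differences.

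On each remaining interval, one edge $(i,j)$ maximizes $\|p_{ij}\|$ throughout. Lemma \ref{l_cmp} and \eqref{yp} give $W\lesssim\|p_{ij}\|+\eta+\epsilon W$. For small $\epsilon$, a second use of \eqref{yp} gives $\|y_{ij}\|+\eta\gtrsim W$ at every evaluation. If $i$ broadcast in this interval, it would belong to $S$ and satisfy \eqref{fresh}. For small $\epsilon$ this forces $f_i<0$, a contradiction. The same applies to $j$.

Finally, let $S$ be a component and let $l\ne i,j$ be adjacent to all other agents of $S$. Since $p_{ij}=p_{il}+p_{lj}$, at each time one of these two terms has norm at least $\|p_{ij}\|/2$. The same argument shows that $l$ is silent.
\end{IEEEproof}

\subsection{Broadcast Counts}
We can now state the main result. It requires neither stability of $A$ nor connectivity.

\begin{theorem}\label{t_up}
Consider \eqref{sys}--\eqref{eve} with arbitrary $A,B,G$, with $c,\mu,\nu>0$ and $0<\delta<1$, on undirected graphs with dwell time $\tau$. Suppose that every connected component of every $\mathcal G(t)$ has at most $M$ agents, where $M\ge2$. Then, with $\kappa=M-1$,
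\begin{equation}\label{main}
\Nb([t,t+1])\le C\Lambda(t)^\kappa\quad\text{for all }t\ge0,
\end{equation}
and $\Nb(T)=O(T\ln^\kappa T)$ as $T\to\infty$. The same conclusions hold with

i) $\kappa=0$, if $\ker G$ is $A$-invariant;

ii) $\kappa=1$, if all components are complete graphs;

iii) $\kappa=2$, if all components are complete graphs or stars.
\end{theorem}
\begin{IEEEproof}
Fix $t$ and write $\Lambda=\Lambda(t)$. Let $b_s$ be the largest number of broadcasts made by the agents of a set $S$ with $|S|\le s$ during an interval $I\subseteq(t,t+1)$ on which $S$ is shielded. Clearly $b_0=0$.

If $\mathcal E_S=\emptyset$, all agents of $S$ are silent. Otherwise, by Lemmas \ref{l_flat} and \ref{l_sil}, we can delete at most $C\Lambda$ points from $I$ so that some agent of $S$ is silent on each remaining interval. The other agents of $S$ form a shielded set there. Each deleted point carries at most $N$ broadcasts. Hence
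\[
b_s\le C\Lambda(b_{s-1}+1),\quad\text{and so}\quad b_s\lesssim\Lambda^s .
\]

Now let $S$ be a component during a switch-free part of $(t,t+1)$. Both endpoints of the edge in Lemma \ref{l_sil} belong to $S$. So $S$ makes at most $C\Lambda(b_{M-2}+1)\lesssim\Lambda^{M-1}$ broadcasts. There are boundedly many switches and components, which proves \eqref{main}.

In case i), Lemma \ref{l_flat} allows $\Lambda$ to be replaced by $1$. If $S$ is complete, all its agents are silent on the remaining intervals, so it makes at most $C\Lambda$ broadcasts. If $S$ is a star, its center is silent there and each leaf is a shielded singleton, so it makes at most $C\Lambda(Nb_1+1)\lesssim\Lambda^2$.

Finally, \eqref{growth} gives $\Lambda(t)\le\ln(2+t)+O(1)$ along each solution. Summing \eqref{main} over unit intervals bounds $\Nb(T)$.
\end{IEEEproof}

\begin{remark}
For a fixed initial state and horizon, \eqref{main} and \eqref{growth} give $O((\ln\ln(1/\mu))^\kappa)$ broadcasts as $\mu\to0$. If $\|\xi\|/\eta$ stays bounded, which is the regime of \cite{seyboth,yang}, they give $\Nb(T)=O(T)$. The exponent depends on the instantaneous components rather than on the union graph. The constants depend on $N$ and have not been optimized.
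\end{remark}

\begin{remark}
For $S=\mathcal V$, the comparison in Lemma \ref{l_cmp} is a familiar step in convergence proofs \cite{nowzari,cwl}. Lemma \ref{l_mon} is an analogue, for differential inequalities, of the decomposition of the line into intervals on which a polynomial is comparable to a monomial \cite{crw,dw}.
\end{remark}

\section{Lower Bounds on the Number of Broadcasts}\label{s_low}

\subsection{Problem Formulation}
The lower bounds are proved within the setting of \cite{cwl}.

\begin{assumption}\label{a_A}
The matrix $A$ is neutrally stable, $(A,B)$ is stabilizable, and $G=-B^TE^TE$. Here $n_1$ is the number of eigenvalues of $A$ on the imaginary axis, and $E\in\mathbf R^{n_1\times n}$ has full row rank and satisfies $EA=XE$ with $X$ skew-symmetric.
\end{assumption}

\begin{assumption}\label{a_G}
The time axis is divided into windows $[\bar t_k,\bar t_{k+1})$ of length at most $T_c$. Each window consists of subintervals of length at least $\tau$ on which the graph is constant, and the union of its graphs is connected.
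\end{assumption}

Put $H=EB$. By stabilizability, $(X,H)$ is controllable. We call the neutral modes \emph{fully actuated} if $\operatorname{rank}H=n_1$.

Suppose that agents $i$ and $j$ broadcast together and are then linked only to each other. Then $u_i=-u_j$ and $e_i=-e_j$, so they continue to broadcast together. With $z=x_i-x_j$, $e=e_i-e_j$, $\tilde z=z+e$, and $y=G\tilde z$, the pair obeys
\begin{equation}\label{pair}
\dot z=Az+2cBy,\quad f=\|G\|^2\|e\|^2-\delta\|y\|^2-\eta^2 .
\end{equation}

\subsection{Agents with an Offset-Independent Rate}

\begin{theorem}\label{t_rank}
Let Assumption \ref{a_A} hold. If $\operatorname{rank}H=n_1$, then $\Nb([t,t+1])\le C$ for all $t$ on every undirected network with dwell time $\tau$. If $\operatorname{rank}H<n_1$, then for two permanently linked agents,
\[
\sup_{\|\xi(0)\|\le1}\Nb([0,1])\asymp\ln\ln(1/\mu)\quad\text{as }\mu\to0 .
\]
\end{theorem}
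\begin{IEEEproof}
If $\operatorname{rank}H=n_1$, then $\ker G=\ker E$ is $A$-invariant. Thus both upper bounds follow from Theorem \ref{t_up}.

Let $\operatorname{rank}H<n_1$. Since $(H^T,X)$ is observable, the nonzero subspace $\ker H^T$ is not $X$-invariant. Hence there is $z^*$ with $\|z^*\|=1/2$, $Gz^*=0$, and $g=-GAz^*\ne0$. As $g$ lies in the range of $B^T$, we have $Bg\ne0$. Put $Q=-GB=H^TH$ and
\[
F(\lambda)=c^2\|G\|^2\|Bg\|^2-\delta\|\lambda g+cQg\|^2 .
\]
Then $F(0)>0$, and $F$ decreases strictly to $-\infty$ on $[0,\infty)$. Let $\lambda_0>0$ be its zero.

We construct a solution of \eqref{pair} backward from a reference time $t_*$. Write $r=t_*-t$ and $\zeta=e^{Ar}z$, and let the offset be $\eta=\eta_*e^{\nu r/2}$. Call $(s,\zeta)$ admissible if $s\ge\sqrt{\eta_*}$ and $\|\zeta-z^*\|\le s^{3/2}$. We claim that there is a constant $\bar s>0$ such that every admissible $(s',\zeta')$ with $s'\le\bar s$ has an admissible predecessor $(s,\zeta)$ with $s^2\asymp s'$. This means that a broadcast at $r=s$ in state $\zeta$ is followed by the next one at $r=s'$ in state $\zeta'$.

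For $\lambda\in[\lambda_0/2,2\lambda_0]$, set $s=\sqrt{s'/\lambda}$ and define $\zeta$ by
\[
\zeta'=\Big(\Id+2c\int_{s'}^se^{Ar}BGe^{-Ar}dr\Big)\zeta ,
\]
which is the evolution without intermediate broadcasts. Since $Ge^{-Ar}z^*=rg+O(r^2)$ and $\zeta'=z^*+O(s^3)$, we get $\zeta=z^*-cs^2Bg+O(s^3)$. So $(s,\zeta)$ is admissible for small $\bar s$. Along this evolution,
\[
\begin{aligned}
y&=rg+cs^2Qg+O(r^2+s^3),\\
\|e\|&=c(s^2-r^2)\|Bg\|+O(s^3),\qquad\eta=O(s^4).
\end{aligned}
\]
At $r=s'$ we have $f=s^4(F(\lambda)+O(s))$. By continuity, $\lambda$ can be chosen so that $f=0$ there. For a large constant $K$, $f<0$ when $Ks^2\le r\le s$. When $s'\le r\le Ks^2$, we have $\dot y=-g+O(s^2)$ and $y,e,\dot e=O(s^2)$, so
\[
\dot f=2\delta g^Ty+O(s^4)\ge2\delta s'\|g\|^2-Cs^3>0 .
\]
Thus $f<0$ for $r>s'$, and the claim follows.

Take $\eta_*=\sqrt\mu$, start from $(\sqrt{\eta_*},z^*)$, and take predecessors until $s>\bar s$. Each step halves $\ln(1/s)$ up to a bounded error, so there are at least $\log_2\ln(1/\mu)-C$ steps. The last $s$ is $O(\sqrt{\bar s})$. Set $t_*$ equal to this $s$, and multiply the state and the offset by $e^{-\nu s/2}$. For small $\bar s$, the resulting solution has $\eta(0)=\sqrt\mu$ and $\|\xi(0)\|\le1$, and all the constructed broadcasts lie in $[0,1]$.
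\end{IEEEproof}

\subsection{Harmonic Oscillators Interacting in Pairs}
The burst constructed above starts from a tuned state. For oscillators, such bursts recur without any tuning.

\begin{theorem}\label{t_osc}
Let $A=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $B=[0~~1]^T$, and $G=-B^T$. Let Assumption \ref{a_G} hold with $\tau\ge14$ and $d_i(t)\le1$ for all $i,t$. Suppose that $2c+\sqrt\delta\le1$, $\nu>3$, and $\|\xi(0)\|\ge\sqrt{N\mu}$. If $\delta>0$, then $\Nb(T)=\Theta(T\ln T)$. If $\delta=0$, then $\Nb(T)$ grows at least exponentially.
\end{theorem}
\begin{IEEEproof}
Here the constants may also depend on $T_c$. For a linked pair, write $z=(q,v)$, $\tilde z=(\tilde q,\tilde v)$, and $R=\|z\|$. By \eqref{pair}, $\dot q=v$, $\dot v=-q-2c\tilde v$, and $\|e\|\le\sqrt\delta|\tilde v|+\eta$. Therefore
\begin{equation}\label{vt}
2c|\tilde v|\le|v|+\eta,\qquad\|e\|\lesssim|v|+\eta .
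\end{equation}
Summing over the pairs gives $\|u\|\le\|\xi\|+\sqrt N\eta/2$. The ratio $\varrho=\|\xi\|/(\sqrt N\eta)$ thus satisfies $\dot\varrho\ge(\nu/2-1)\varrho-1/2$ and $\varrho(0)\ge1$. Hence $\varrho(t)\ge e^{\alpha t}$, where $\alpha=(\nu-3)/2$.

Let $R_k$ be the supremum of $R$ over all times in the $k$th window and all pairs linked at those times. In this window, all inputs are $O(R_k+\eta(\bar t_k))$. Since $e^{At}$ is orthogonal and the union graph is connected, $\|\xi(\bar t_k)\|\lesssim R_k+\eta(\bar t_k)$. So for large $k$,
\[
\eta(\bar t_k)/R_k\lesssim\gamma_k,\qquad\gamma_k=e^{-\alpha\bar t_k}.
\]
As $|\dot R|\le R+\eta$, the window contains an interval $[a,a+14)$ throughout which some pair is linked and has $R\asymp R_k$.

For this pair, write $z=R(\cos\vartheta,-\sin\vartheta)$. By \eqref{vt},
\[
\dot\vartheta=1+2cq\tilde v/R^2\ge1/2-\eta/R\ge1/4 .
\]
Hence $v(t_*)=0$ for some $t_*\in[a+1,a+1+4\pi]$. Also $|v(t_*-r)|\lesssim R_kr$ for $0\le r\le1$.

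Let $h$ be the time since the pair's last broadcast. Then
\begin{equation}\label{gram}
e=2c\int_0^h\begin{bmatrix}\sin^2s&\sin s\cos s\\ \sin s\cos s&\cos^2s\end{bmatrix}ds\;\tilde z .
\end{equation}
The smallest eigenvalue of the integral is $(h-|\sin h|)/2$. For $h\ge1$ this gives $\|\tilde z\|\lesssim\|e\|$. For $h\le1$, the second row gives $h^2|\tilde q|\lesssim\|e\|+|\tilde v|$. Using $R\le\|\tilde z\|+\|e\|$ and \eqref{vt}, we obtain in both cases
\begin{equation}\label{age}
\min\{h,1\}^2R\lesssim|v|+\eta .
\end{equation}

Put $r_0=0$, and let $t_*-r_1>t_*-r_2>\cdots$ be the pair's broadcast instants before $t_*$, back to the creation of the link. While $r_j<1$, applying \eqref{age} just before $t_*-r_j$ gives
\[
\min\{r_{j+1},1\}+\gamma_k\le C_2\sqrt{r_j+\gamma_k}
\]
with a constant $C_2>1$. By induction, $\min\{r_j,1\}+\gamma_k\le C_2^2\gamma_k^{2^{-j}}$ up to the first $j$ with $r_j\ge1$. That index is therefore at least $\log_2\ln(1/\gamma_k)-C$. So the $k$th window contains at least $\log_2\bar t_k-C$ broadcasts. Summing over the windows gives $\Nb(T)\gtrsim T\ln T$ for large $T$. For $\delta>0$, Theorem \ref{t_up} gives the matching upper bound.

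If $\delta=0$, then $\|e\|\le\eta$, and \eqref{gram} gives $\min\{h,1\}^3\lesssim\gamma_k$ throughout $[a,a+14)$. For large $k$, the $k$th window then contains at least $e^{\alpha\bar t_k/3}/C$ broadcasts.
\end{IEEEproof}

\begin{remark}
Theorem \ref{t_osc} quantifies the benefit anticipated in \cite[Remark 3]{cwl}: the state-dependent term turns an exponential count into $\Theta(T\ln T)$. It also shows that the average inter-event time can tend to zero.
\end{remark}

\subsection{Nested Bursts of Three Agents}
With three agents, every gap within one burst can contain a further burst.

\begin{theorem}\label{t_three}
Let $N=3$, $c=2$, $\delta=4/5$, and
\[
A=\begin{bmatrix}0&0&0\\0&0&1\\0&-1&0\end{bmatrix},\quad B=\frac1{\sqrt3}\begin{bmatrix}1\\ \sqrt2\\0\end{bmatrix},\quad G=-B^T,
\]
so that Assumption \ref{a_A} holds with $E=\Id$. For all $\mu,\nu>0$, there are an initial state and a switching signal satisfying Assumption \ref{a_G}, with $T_c=2\pi$ and some $\tau>0$, such that $\Nb(T)=\Theta(T\ln^2T)$.
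\end{theorem}

We use the coordinates $\zeta_i=e^{-At}x_i$. The estimate $\tilde\zeta_i=e^{-At}\tilde x_i$ is constant between broadcasts of agent $i$. Put $\bar e_i=\tilde\zeta_i-\zeta_i$ and
\[
b(t)=e^{-At}B=\tfrac1{\sqrt3}\,[1~~\sqrt2\cos t~~\sqrt2\sin t]^T .
\]
With $v_{ij}=b^T(\tilde\zeta_i-\tilde\zeta_j)$, the closed loop is
\[
\begin{aligned}
\dot\zeta_i&=-2b\textstyle\sum_ja_{ij}v_{ij},\\
f_i&=4d_i\|\bar e_i\|^2-\tfrac45\textstyle\sum_ja_{ij}v_{ij}^2-\eta^2 .
\end{aligned}
\]
The subspace $\mathbb D=\{\zeta:\zeta_1+\zeta_2+\zeta_3=0\}$ is invariant. Let $D=(B,-B,0)\in\mathbb D$, and define $\zeta^*\in\mathbb D$ by
\[
\begin{aligned}
b(t)^T(\zeta_1^*-\zeta_2^*)&=-\sin t,\\
b(t)^T(\zeta_3^*-\zeta_2^*)&=8(\cos t-1).
\end{aligned}
\]

\begin{lemma}\label{l_nest}
The following holds for all sufficiently small $\bar s>0$, depending only on $\nu$. Let $t_*\in2\pi\mathbf Z$ and $r=t_*-t$, and let the offset be $\eta_*e^{\nu r/2}$ with $0<\eta_*<1$. Put $s_m=\eta_*^{2^{1-m}/3}$, and suppose that $m\ge3$ and $s_m\le\bar s$. Then there are $s\in[s_m/2,2s_m]$ and $\zeta=\zeta^*+O(s^2)$ in $\mathbb D$ with this property. If all agents broadcast at $t_*-s$ in state $\zeta$, and the graph on $[t_*-s,t_*)$ is the path 1--2--3, then this interval contains at least $m^2/2-3$ broadcasts.
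\end{lemma}
\begin{IEEEproof}
Note that $s_{m-1}=s_m^2$ and $\eta_*=s_m^{(3/2)2^m}\le s_m^{12}$. Define
\[
\mathcal B_m=[s_m/2,2s_m]\times\{\chi\in\mathbb D:\|\chi\|\le s_m^{5/2}\}.
\]
The \emph{stage} with data $(s,\chi)\in\mathcal B_m$ begins at $r=s$, with zero errors, in the state $\zeta^*+s^2D+\chi$. All estimates below are uniform in $m\ge3$ and in the data, and $o(\cdot)$ refers to $\bar s\to0$.

First keep agents 1 and 2 artificially silent for $0\le r<s$, while agent 3 follows its rule. Both $\zeta_3$ and $\tilde\zeta_3$ move by at most $2s\sup|v_{32}|$. Hence $\sup|v_{32}|\le Cs^2+2s\sup|v_{32}|$, and these displacements are $O(s^3)$. It follows that
\begin{equation}\label{vs}
\begin{aligned}
v_{12}&=r+2s^2+o(s^2),&\dot v_{12}&=-1+o(1),\\
v_{32}&=s^2-4r^2+o(s^2),&\dot v_{32}&=8r+O(s^2),
\end{aligned}
\end{equation}
where the time derivatives are taken between broadcasts.

\emph{Step 1: agent 3 broadcasts exactly $m$ more times.} Suppose that it has just broadcast and that $v_{32}<0$, as is the case at $r=s$. Let $\ell$ be the time that $v_{32}$ would need to reach zero without another broadcast. During this time $\dot v_{32}\asymp s$. When the remaining time is $\ell'$,
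\[
|v_{32}|\asymp s\ell',\qquad\|\bar e_3\|\asymp s(\ell^2-\ell'^2).
\]
Moreover, $\|\bar e_3\|$ increases, because $b=B+O(s)$ and $v_{32}$ keeps its sign. So $f_3$ is strictly increasing. For a large constant $K$, we distinguish two cases.

(a) Let $s\ell^2\ge K\eta_*$. Then $f_3$ changes sign before $v_{32}$ does. At that instant $|v_{32}|\le\sqrt5\|\bar e_3\|$, so $\ell'\lesssim\ell^2$ and $\|\bar e_3\|\asymp s\ell^2$. Since $K$ is large, $f_3=0$ also gives $|v_{32}|\ge2\|\bar e_3\|$. After the broadcast, $v_{32}$ is thus still negative, and the new value of $\ell$ is comparable to $\ell^2$.

(b) Let $s\ell^2\le\eta_*/K$. Then $\|\bar e_3\|\le\eta_*/4$ until $v_{32}$ reaches zero. Afterwards $v_{32}$ increases while $r\ge s/4$, and lies in $[s^2/2,2s^2]$ for $r\le s/4$. Hence $\|\bar e_3\|\le\eta_*/4+8sv_{32}$, so $f_3<0$ and there is no further broadcast.

Initially $\ell_0\asymp s$. After $j$ applications of (a), $\ln\ell_j=2^j(\ln s_m+O(1))$, and therefore
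\[
s\ell_j^2=s_m^{(1+2^{j+1})(1+o(1))}.
\]
The number $1+2^{j+1}$ is at most $\frac98 2^m$ for $j<m$, and exceeds $2\cdot2^m$ for $j=m$. Thus (a) applies for $j<m$ and (b) for $j=m$.

Each of these $m$ broadcasts occurs at a sign change of a strictly increasing function. So their instants and states depend continuously on $(s,\chi)$. They all occur in $r>s/4$, and \eqref{vs} gives $\|\bar e_3\|\asymp s^3$ for $r\le2s^2$.

\emph{Step 2: agent 2 ends the stage.} Integrating \eqref{vs} gives
\[
\bar e_1=(s^2-r^2)B+O(s^3),\qquad\bar e_2=-\bar e_1+O(s^3).
\]
Hence $f_1\le s^4(4-5+o(1))<0$ for $r\ge s^2/2$, and $f_2\le s^4(8-\frac{64}5+o(1))<0$ for $r\ge2s^2$. For $r=\lambda s^2$ with $\frac12\le\lambda\le2$,
\[
f_2=s^4\big[8-\tfrac45\big((\lambda+2)^2+1\big)+o(1)\big],
\]
and $\dot f_2=\frac85v_{12}+o(s^2)>0$. So $f_2$ first vanishes at $r=s'$, in a state $\zeta'$, where
\begin{equation}\label{stage}
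s'=s^2(1+o(1)),\qquad\zeta'=\zeta^*+\chi+O(s^3).
\end{equation}
Both depend continuously on $(s,\chi)$. Up to this instant, the artificial evolution is the true one.

\emph{Step 3: stages can be concatenated.} Let $(\hat s,\hat\chi)\in\mathcal B_{m-1}$, and put $\hat\zeta=\zeta^*+\hat s^2D+\hat\chi=\zeta^*+O(s_m^4)$. By \eqref{stage}, the continuous map
\[
(s,\chi)\mapsto\big(s\sqrt{\hat s/s'},\ \chi+\hat\zeta-\zeta'\big)
\]
has components $\sqrt{\hat s}\,(1+o(1))$ and $O(s_m^3)$. It therefore sends $\mathcal B_m$ into itself. Brouwer's theorem gives data for which $s'=\hat s$ and $\zeta'=\hat\zeta$.

For these data, immediately after agent 2 broadcasts,
\[
v_{12}=2s^2+o(s^2),\qquad|v_{32}|\le\|\bar e_3\|+O(s^4).
\]
Then $f_1=s^4(4-\frac{16}5+o(1))>0$, and $f_3>0$ because $\|\bar e_3\|\asymp s^3$. All three agents thus broadcast at this instant, and the stage with data $(\hat s,\hat\chi)$ begins.

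Starting from any point of $\mathcal B_2$, choose predecessors in $\mathcal B_3,\dots,\mathcal B_m$. In the resulting solution, agent 3 broadcasts at least $3+\dots+m\ge m^2/2-3$ times.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t_three}]
The upper bound is Theorem \ref{t_up} with $M=3$. For the lower bound, we use short link activations to prepare the state of Lemma \ref{l_nest} once in each period $2\pi$.

For each of the three possible edges $(i,j)$, choose three phases in $(0,2\pi)$ spaced by $2\pi/3$. Number the nine phases $\theta_l$ increasingly, and put $g_l=(\mathbf e_i-\mathbf e_j)\otimes b(\theta_l)$, where $\mathbf e_i$ are the unit vectors of $\mathbf R^3$. For a generic choice, the phases are distinct and every $g_l^T\zeta^*$ is nonzero. The matrices $bb^T$ at three equally spaced phases sum to $\Id$. Hence $\sum_lg_lg_l^T=3\Id$ on $\mathbb D$.

Activate the $l$th edge alone on $[\theta_l,\theta_l+h_l)$, and leave the graph empty in between. If $h=(h_l)$ is small and the state $\zeta$ at the start of the period is near $\zeta^*$, then $|v_{ij}|$ is bounded away from zero during each activation, while the errors are $O(h_l)$. So only the switches cause broadcasts, whatever the offset is. The final state $\Psi(h,\zeta)$ is then the restriction of a smooth function, with
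\[
\Psi(0,\zeta)=\zeta,\qquad\frac{\partial\Psi}{\partial h_l}(0,\zeta^*)=-2(g_l^T\zeta^*)g_l .
\]
These nine vectors span $\mathbb D$ and sum to $-6\zeta^*$.

Let $U\subset\mathbb D$ be the ball of radius $\epsilon^2$ about $\zeta^*$, and put $\rho=1-6\epsilon$. For $\zeta,\zeta^+\in U$, we have $\Psi(\epsilon\mathbf 1,\zeta)-\rho\zeta^+=O(\epsilon^2)$. For small $\epsilon$, the implicit function theorem therefore gives $h=\epsilon\mathbf 1+O(\epsilon^2)$ such that
\begin{equation}\label{steer}
\Psi(h,\zeta)=\rho\zeta^+ .
\end{equation}
Fix $\epsilon$ so small that $h_l\in[\epsilon/2,2\epsilon]$, that $\rho>e^{-\pi\nu}$, and that the activations are separated from one another and from $0$ and $2\pi$ by a fixed gap. Then fix $\bar s$ smaller than a quarter of this gap, and so small that the solutions of Lemma \ref{l_nest} stay in $U$ up to $t_*$. This is possible because their speed is bounded, by Lemma \ref{l_cmp}.

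Start from $\zeta^*$. Suppose that the state at time $2\pi(k-1)$ lies in $\rho^{k-1}U$. Put $t_*=2\pi k$ and
\[
\eta_*=\rho^{-k}\eta(t_*)=\sqrt\mu\,(e^{-\pi\nu}/\rho)^k .
\]
For large $k$, let $m\ge3$ be the largest integer with $s_m\le\bar s$. Then $s_m>\bar s^2$ and $m=\log_2k+O(1)$. Take $s$ and $\zeta$ from Lemma \ref{l_nest}. Use \eqref{steer} to reach $\rho^k\zeta$, and activate the path 1--2--3 on $[t_*-s,t_*)$. This switch makes all agents broadcast. By scaling, the period contains at least $m^2/2-3$ broadcasts and ends in $\rho^kU$. For the finitely many smaller $k$, steer to $\rho^k\zeta^*$ and omit the path.

All activations and gaps have lengths bounded below independently of $k$, and each period has a connected union graph. So Assumption \ref{a_G} holds. Summing over the periods gives $\Nb(T)\ge(\frac1{4\pi}-o(1))\,T\log_2^2T$.
\end{IEEEproof}

\begin{remark}
Theorems \ref{t_osc} and \ref{t_three} show that the exponent $M-1$ in Theorem \ref{t_up} is optimal for $M=2$ and $M=3$, and that the exponents in ii) and iii) are optimal for those classes of graphs. For $M\ge4$, we have shown only that the optimal exponent lies between $2$ and $M-1$.
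\end{remark}

\section{Illustrative Examples}\label{s_ex}
The examples are consequences of the theorems and involve no simulation.

{\bf Example 1:} The first example of \cite{cwl} has six harmonic oscillators with $B=[0~~1]^T$, $c=5$, and $\delta=\mu=\nu=\tau=0.5$. The inter-event bound given there yields $\Nb(T)=O(e^{T/4})$. Theorem \ref{t_up} yields $O(T\ln^5T)$ for every sequence of undirected graphs with this dwell time, and $O(T\ln T)$ if the agents interact in pairs. These orders are unchanged if $\nu$ is increased. Since $\operatorname{rank}H=1<n_1=2$, Theorem \ref{t_rank} shows that no rate independent of $\mu$ holds on all networks of these agents.

{\bf Example 2:} Give the same oscillators two inputs, with $B=\Id$ and $G=-\Id$. The neutral modes are now fully actuated. By Theorem \ref{t_rank}, $\Nb(T)\le C(T+1)$, with $C$ independent of $\mu$ and of the initial state.

\section{Conclusion}\label{s_con}
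For identical linear agents on undirected graphs with a dwell time, the hybrid trigger of \cite{cwl} generates at most $T$ times a power of $\ln T$ broadcasts in $[0,T]$, for any exponential decay rate of its offset. Under the assumptions of \cite{cwl}, full actuation of the neutral modes removes the logarithm, while without it both $T\ln T$ and $T\ln^2T$ can occur. Whether larger components can produce an exponent above $2$ remains open, as does the extension to directed graphs.

\end{document}
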